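# A Spectrum-wise Optimal Test-based Criterion for High-dimensional Normal Two-Group Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the significance of individual variables in discriminant analysis of two normal populations with a common unknown covariance matrix. The ratio $p/n$ of dimension to sample size tends to a constant $c$, which may exceed one. The eigenvalues lie in a known compact interval of $(0,\infty)$, and no sparsity is assumed. To each spectral distribution $H$ we attach a harmonic measure $\omega(H)$. A single procedure, which does not know $H$, estimates all discriminant coefficients and the squared Mahalanobis distance at the normalized rate $n^{-\omega(H)/2+o(1)}$. It gives a test-based criterion with a data-driven constant that, with high probability, selects no redundant variable and every variable above the corresponding threshold. For every $c>1$ and every $H$, the exponent cannot be improved uniformly over any neighborhood of $H$, even if all population eigenvalues are known.

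*AMS subject classification*: primary 62H30; secondary 62C20, 60B20

*Key Words and Phrases*: Discriminant analysis, Harmonic measure, High-dimensional framework, Local minimax rate, Selection of variables, Test-based criterion.

## 1. Introduction

In two-group discriminant analysis a variable is redundant when its coefficient in the linear discriminant function is zero. Fujikoshi and Sakurai (preprint) select variables by applying the test for additional information (Rao 1973) to each variable, with a common critical value $d$. They give sufficient conditions for consistency when the dimension $p$ is proportional to the sample size $n$, and they allow the number of true variables to be of order $p$. Their statistic requires $p\le n-2$. For larger $p$ they examine a ridge version by simulation, and they leave the best choice of $d$ open. This raises a basic question: when $p>n$ and nothing is sparse, how small a contribution of one variable can be distinguished from zero?

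Related functionals can be estimated consistently in this range. Kong and Valiant (2018) showed this for the explained variance in regression, by polynomial approximation, and Hong et al. (2026) treat quadratic forms of the precision matrix. The closest work known to us is Lu (2026). It concerns the minimax rate for a linear functional of a dense regression vector, when $p/n>1$ and the covariance eigenvalues lie in a given interval. That formulation takes the worst case over all spectra in the interval, and we claim no novelty for the worst-case rate.

Here we determine the exponent of the rate for each spectral distribution separately, assuming normality and a known interval containing the eigenvalues. One procedure attains all these exponents at once. The worst case occurs at a single degenerate distribution, for which almost all eigenvalues equal the upper end of the interval. At every other distribution the procedure beats the worst-case rate by a power of $n$. For example, let $p/n\to9$ and let the interval be wide. The worst-case exponent is then close to zero, whereas the optimal rate for a spiked spectrum with its bulk at the lower end is $n^{-1/3+o(1)}$.

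The estimator builds on Marchenko–Pastur inversion (El Karoui 2008, Mestre 2008, Deitmar 2025). The main contribution is the lower bound for an arbitrary spectrum. We construct a perturbation whose entries are all small in the sample eigenbasis, and prove that the arbitrary signs of the sample eigenvectors suffice to hide it. Eigenvector overlaps of this kind have been studied by Ledoit and Péché (2011), Cipolloni et al. (2021) and Lin and Pan (2024). We obtain the bound needed here directly, by integrating by parts in a posterior distribution. For the use of duality and complex analysis in minimax bounds, see Polyanskiy and Wu (2019).

Section 2 defines the criterion, and Section 3 states the upper and lower bounds. Section 4 describes how the exponent depends on the spectrum, and Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2. Extrapolated Test-based Criterion

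We observe independent samples of sizes $n_1,n_2$ from $\mathrm N_p(\mu^{(1)},\Sigma)$ and $\mathrm N_p(\mu^{(2)},\Sigma)$. Put $n=n_1+n_2$, $m=n-2$, $g^2=n_1n_2/n$ and
$$
\delta=\mu^{(1)}-\mu^{(2)},\qquad \Theta=\Sigma^{-1},\qquad \beta=\Theta\delta,\qquad \Delta^2=\delta^\top\Theta\delta .
$$
The set of true variables is $j_*=\{i:\beta_i\ne0\}$. Omitting the $i$th variable reduces $\Delta^2$ by
$$
\Delta^2_{\{i\}\cdot(-i)}=\beta_i^2/\Theta_{ii},
$$
which we call its contribution. Let $\hat\delta$ be the difference of the sample means and $S$ the pooled sample covariance matrix. They are independent. Let $K=[t_-,t_+]$ be an interval containing the eigenvalues of $\Sigma$.

For a complex ridge parameter $z$ with $\operatorname{Im}z>0$, set
$$
R(z)=(S-zI)^{-1},\qquad \varphi(z)=1-m^{-1}\operatorname{tr}SR(z).
$$
Bilinear forms of $R(z)$ approximate those of $(\varphi(z)\Sigma-zI)^{-1}$. A single ridge statistic therefore estimates a vector whose zeros need not be those of $\beta$. We fit the whole ridge curve and then extrapolate.

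Let $\mathcal Z_n=\{z:|z|\le\log n,\ \operatorname{Im}z\ge1/\log n\}$, and let $\mathcal Z_n^\circ$ be a $1/n$-net of it with $\mathrm O(n^2\log^2n)$ points. Let $K^\circ$ be the uniform grid of $n+1$ points on $K$. For unit vectors $u,v$, let $\tilde\nu$ minimize
$$
\max_{z\in\mathcal Z_n^\circ}\left|u^\top R(z)v-\int\frac{d\nu(t)}{\varphi(z)t-z}\right| \tag{2.1}
$$
over real signed measures on $K^\circ$ of total variation at most one. This is a second-order cone program of polynomial size, and it is enough to solve it to accuracy $1/n$. Put $\tilde Q(u,v)=\int t^{-1}d\tilde\nu(t)$, and extend $\tilde Q$ to other vectors by scaling. Our estimators are
$$
\tilde\beta_i=\tilde Q(e_i,\hat\delta),\qquad \tilde\Delta^2=\tilde Q(\hat\delta,\hat\delta)-p/g^2 .
$$
The extrapolated test-based criterion is
$$
\mathrm{ETC}_d=\left\{i:\ \frac{n\tilde\beta_i^2}{1+\|\hat\delta\|^2}-d>0\right\}. \tag{2.2}
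$$
To choose $d$ we also estimate the spectrum. Let $\tilde H$ minimize (2.1) over probability measures on $K^\circ$, with $p^{-1}\operatorname{tr}R(z)$ in place of $u^\top R(z)v$.

## 3. Optimality of $\mathrm{ETC}_d$ under High-dimensional Framework

We make two assumptions.

**A1** (The asymptotic framework): $p/n\to c\in(0,\infty)$ and $n_i/n\to k_i>0$ for $i=1,2$.

**A2** (The spectrum): the eigenvalues of $\Sigma$ lie in a fixed known interval $K=[t_-,t_+]$, where $0<t_-<t_+$.

Write $H_\Sigma$ for the empirical distribution of the eigenvalues of $\Sigma$. For a probability measure $H$ on $K$, define
$$
\psi_H(w)=c\int\frac{t^2}{|t-w|^2}\,dH(t)\in(0,\infty],\qquad w\in\mathbb C .
$$
Let $B$ be a planar Brownian motion started at $0$, and let $\tau$ be the time at which it first hits $K$. The exponent is
$$
\omega(H)=\omega(c,H)=\Pr\{\psi_H(B(s))<1\text{ for some }s<\tau\}. \tag{3.1}
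$$
For $c>1$ this is the harmonic measure at $0$ of the curve $\{\psi_H=1\}$ in the region $\{\psi_H>1\}\setminus K$.

The reason for this definition is as follows. The data determine $u^\top(\Sigma-wI)^{-1}v$ to accuracy about $n^{-1/2}$ where $\psi_H(w)<1$. We need its value at $w=0$, where $\psi_H(0)=c$. The number $\omega(H)$ measures how much accuracy survives analytic continuation to that point.

Put $\tilde\omega=\omega(p/n,\tilde H)$.

**Theorem 3.1.** *Assume* A1, *and let $\varepsilon,D>0$. For all large $n$, uniformly over the mean vectors and over $\Sigma$ satisfying* A2, *the following hold with probability at least $1-n^{-D}$:*
$$
\max_i|\tilde\beta_i-\beta_i|\le(1+\Delta)\,n^{-\omega(H_\Sigma)/2+\varepsilon},
$$
$$
|\tilde\Delta^2-\Delta^2|\le(1+\Delta^2)\,n^{-\omega(H_\Sigma)/2+\varepsilon},\qquad
|\tilde\omega-\omega(H_\Sigma)|\le\varepsilon .
$$

**Theorem 3.2.** *In the setting of Theorem 3.1, take $d=n^{1-\tilde\omega+\varepsilon}$. For all large $n$, with probability at least $1-n^{-D}$,*
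$$
\left\{i:\ \Delta^2_{\{i\}\cdot(-i)}\ge(1+\Delta^2)\,n^{-\omega(H_\Sigma)+2\varepsilon}\right\}\subseteq\mathrm{ETC}_d\subseteq j_* .
$$

There is no restriction on the number of true variables, and any number of them may be weak. If all of them reach the threshold, then $\mathrm{ETC}_d=j_*$.

For the converse, fix a probability measure $H$ on $K$, a number $\eta>0$ and a sequence $\Delta_n\ge1$. Let $\mathcal P_n$ be the set of parameters satisfying A2 such that $H_\Sigma$ is within Wasserstein distance $\eta$ of $H$ and $\Delta_n/2\le\Delta\le2\Delta_n$.

**Theorem 3.3.** *Assume* A1 *with $c>1$. The following hold for every $H$, $\eta$, $(\Delta_n)$ and $\varepsilon>0$, even if tests and estimators may use the eigenvalues of $\Sigma$.*

(1) *Within $\mathcal P_n$, consider testing*
$$
\beta_1=0\qquad\text{against}\qquad\Delta^2_{\{1\}\cdot(-1)}\ge(1+\Delta^2)\,n^{-\omega(H)-\varepsilon}.
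$$
*For every sequence of tests, the sum of the two maximal error probabilities has lower limit at least one.*

(2) *For every sequence of estimators $T_n$,*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\Pr\left\{|T_n-\Delta^2|\ge\Delta_n^2\,n^{-\omega(H)/2-\varepsilon}\right\}\ge\frac12 .
$$

Part (1) also bounds the accuracy of any estimator of $\beta_1$. Since $\omega$ is continuous (Lemma 1 below), the upper and lower exponents agree as $\eta\to0$. In this sense the choice of $d$ in Theorem 3.2 is optimal up to an arbitrarily small power of $n$.

Fujikoshi and Sakurai consider $\Delta^2$ of order $p$ and contributions of order $p^b$. On that scale, under A2 and for $c>1$, the critical value of $b$ is
$$
b_*=1-\omega(H).
$$

## 4. Dependence on the Spectrum

Let $H_-$ and $H_+$ be the point masses at $t_-$ and $t_+$.

**Proposition 4.1.**

(1) *If $c\le1$, then $\omega(H)=1$. If $c>1$, then $0<\omega(H)<1$.*

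(2) *If $c>1$ and $H\ne H_+$, then $\omega(H)>\omega(H_+)$. For fixed $c>1$, $\omega(H_+)\to0$ as $t_+/t_-\to\infty$.*

(3) *If $c>1$ and $t_+\ge(1+\sqrt c)\,t_-$, then*
$$
\omega(H_-)=\frac4\pi\arctan c^{-1/4}.
$$

Part (3) covers spiked covariance matrices, in which all but $\mathrm o(p)$ eigenvalues equal $t_-$. Their exponent does not deteriorate as the interval widens. For $c=9$ it equals $2/3$, which gives the example in Section 1.

## 5. Concluding Remarks

Under normality, A1 and A2, we have identified the local minimax exponent for detecting a variable and for estimating the Mahalanobis distance, at every spectrum and every $c>1$. Knowing the eigenvalues does not improve it. The loss relative to $n^{-1/2}$ is therefore due to the unknown eigenvectors.

The results have three limitations. First, rates are determined only up to factors $n^{\mathrm o(1)}$. Second, the lower bound is a worst case over eigenvectors and uses dense coefficient vectors, so it does not exclude better rates under sparsity. Third, Fujikoshi and Sakurai do not assume A2, and our theorems do not contain theirs. Indeed, under A2 the contributions sum to at most $(t_+/t_-)\Delta^2$. When the number of true variables is of order $p$, most of them therefore lie below the threshold of Theorem 3.2.

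## Appendix: Proofs of Theorems 3.1–3.3 and Proposition 4.1

### A.1. Preliminary Lemmas

Constants $C$ do not depend on $n$. We write $\xi\prec a_n$ if, for all $\varepsilon,D>0$, we have $\Pr(|\xi|>n^\varepsilon a_n)\le n^{-D}$ for large $n$.

We use the two-constants theorem in the following form. Suppose that $f$ is bounded and analytic on an open set containing the path of $B$ up to a finite stopping time $T$. Since $\log|f|$ is subharmonic,
$$
\log|f(0)|\le\mathrm E\log|f(B(T))|. \tag{A.1}
$$

**Lemma 1.** *Almost surely, either $\psi_H(B(s))<1$ for some $s<\tau$, or $\psi_H(B(s))>1$ for all $s\le\tau$. Moreover, $\omega(c,H)$ is jointly continuous, with the weak topology on $H$.*

*Proof.* Off $K$ the function $\psi_H$ is smooth with nonzero gradient. Indeed, its vertical derivative is nonzero off the real axis, and its horizontal derivative is nonzero on $\mathbb R\setminus K$. By the strong Markov property, a path reaching $\{\psi_H=1\}$ before $\tau$ enters $\{\psi_H<1\}$ immediately.

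Next suppose that $\psi_H(B(\tau))\le1$. Almost surely $B(\tau)$ is not an endpoint of $K$, so $\tau$ is the first zero of $\operatorname{Im}B$ after some rational time. Each such zero is independent of $\operatorname{Re}B$. At a fixed positive time, a linear Brownian motion almost surely takes a value it has taken before. Hence $B(s)=B(\tau)+\mathrm iy$ for some $s<\tau$ and $y\ne0$, and then $\psi_H(B(s))<\psi_H(B(\tau))\le1$. This proves the dichotomy.

For a fixed path, the first alternative persists under small changes of $(c,H)$. So does the second, because the path is compact and $\psi_H$ is the increasing limit, as $\gamma\downarrow0$, of the jointly continuous functions $c\int t^2(|t-w|^2+\gamma)^{-1}dH$. Dominated convergence gives continuity of $\omega$. ∎

The next lemma is a version of the standard deterministic equivalent for $R(z)$.

**Lemma 2.** *Assume* A1 *and* A2.

(1) *Uniformly over deterministic unit vectors $u,v$,*
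$$
\sup_{z\in\mathcal Z_n}\left|u^\top R(z)v-u^\top(\varphi(z)\Sigma-zI)^{-1}v\right|\prec n^{-1/2}.
$$

(2) *Suppose that $H_\Sigma\to H$, and let $L$ be a compact subset of $\{\operatorname{Im}w>0,\ \psi_H(w)<1\}$. Put $z_n(w)=w-m^{-1}w\operatorname{tr}\Sigma(\Sigma-wI)^{-1}$. For large $n$, $z_n(L)$ lies in a fixed compact subset of the upper half-plane, and*
$$
\sup_{w\in L}|\varphi(z_n(w))-z_n(w)/w|\prec n^{-1/2}.
$$

*Proof.* Write $S=X^\top X/m$, where $X$ has $m$ independent $\mathrm N_p(0,\Sigma)$ rows. On $\mathcal Z_n$, the norms of $R$ and $XR/\sqrt m$ are bounded by a power of $\log n$. Thus $u^\top Rv$ and $\varphi$ are Lipschitz functions of the standard normal matrix $X\Sigma^{-1/2}$, with constant $n^{-1/2}(\log n)^C$. By Gaussian concentration, their deviations from their means are $\prec n^{-1/2}$.

Gaussian integration by parts gives
$$
I+z\,\mathrm ER=\mathrm E(SR)=\Sigma\,\mathrm E(\varphi R)-m^{-1}\Sigma\,\mathrm E(RSR).
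$$
Let $\varphi_0=\mathrm E\varphi$. Since $\operatorname{Im}\varphi\le0$, both $|\varphi t-z|$ and $|\varphi_0t-z|$ are at least $\operatorname{Im}z$ for $t>0$. Therefore
$$
\|\mathrm ER-(\varphi_0\Sigma-zI)^{-1}\|\prec n^{-1/2}. \tag{A.2}
$$
This proves (1) for fixed $z$. The $z$-derivatives of all these functions are bounded by a power of $\log n$, so a net makes the estimates uniform.

For (2), let $t_j$ be the eigenvalues of $\Sigma$ and put $\psi_n(w)=m^{-1}\sum_jt_j^2/|t_j-w|^2$. Then
$$
\operatorname{Im}z_n(w)=(1-\psi_n(w))\operatorname{Im}w, \tag{A.3}
$$
and $\psi_n\to\psi_H$ uniformly on $L$. This gives the first assertion.

Now put $z=z_n(w)$ and $w_*=z/\varphi_0(z)$. The function $-\varphi_0(z)/z$ is the Stieltjes transform of the expected spectral distribution of $XX^\top/m$, which has bounded mean. Hence $w_*$ also stays in a compact subset of the upper half-plane. Taking traces in (A.2) yields $|z_n(w_*)-z|\prec n^{-1/2}$, and so $\psi_n(w_*)<1$ by (A.3). Finally,
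$$
z_n(w_*)-z_n(w)=(w_*-w)\Big\{1-\frac1m\sum_j\frac{t_j^2}{(t_j-w)(t_j-w_*)}\Big\}.
$$
By the Cauchy–Schwarz inequality, the last factor has modulus at least $1-\psi_n(w)^{1/2}$. Thus $|w_*-w|\prec n^{-1/2}$, and (2) follows. ∎

The third lemma shows that random signs hide a covariance perturbation with small entries, even when its Frobenius norm is large.

**Lemma 3.** *Let $p\asymp n$ and fix $\varepsilon>0$. Let $\mathbf A$ be a symmetric $p\times p$ matrix with $\|\mathbf A\|\le n^{-\varepsilon}$ and $\max|A_{ij}|\le n^{-1/2-\varepsilon}$. Let $\mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ have independent uniform signs. Then the mixture over $\mathbf D$ of*
$$
\mathrm N_p(0,I+\mathbf{DAD})\otimes\mathrm N_p(0,I-\mathbf{DAD})
$$
*is at total variation distance $\mathrm o(1)$ from $\mathrm N_{2p}(0,I)$, uniformly in $\mathbf A$.*

*Proof.* For a function $Y$ of the signs, let $Y^{(k)}$ be its value after $\sigma_k$ is reversed. We use two known inequalities:
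$$
\mathrm Ee^{Y-\mathrm EY}\le\mathrm E\exp\sum_k(Y-Y^{(k)})_+^2, \tag{A.4}
$$
$$
\|Y-\mathrm EY\|_q\le C_q\Big\|\Big\{\sum_k(Y-Y^{(k)})^2\Big\}^{1/2}\Big\|_q,\qquad q\ge2. \tag{A.5}
$$
The first is a case of the exponential Efron–Stein inequality of Boucheron et al. (2003). The second is its moment version (Boucheron et al. 2005).

Put $f=-\log\det(I-\mathbf{AD})$. A Gaussian integration and the Cauchy–Schwarz inequality bound the chi-square divergence of the mixture:
$$
1+\chi^2=\mathrm E\det(I-\mathbf{ADAD})^{-1}=\mathrm Ee^{f(\sigma)+f(-\sigma)}\le\mathrm Ee^{2f}.
$$
Let $\alpha=n^{-\varepsilon}$ and $Q=(I-\mathbf{AD})^{-1}\mathbf A$. This matrix is symmetric, and $\|Q\|\le2\alpha$. The rank-one update formulas are
$$
f-f^{(k)}=\log(1+2\sigma_kQ_{kk}),\qquad Q_{ij}-Q_{ij}^{(k)}=\kappa_kQ_{ik}Q_{kj}, \tag{A.6}
$$
where $\kappa_k=2\sigma_k/(1+2\sigma_kQ_{kk})$ and $|\kappa_k|\le3$. In particular,
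$$
|\mathrm E\sigma_kQ_{kj}|\le\tfrac32\mathrm E|Q_{kk}Q_{kj}|. \tag{A.7}
$$

Let $Q_*=\max|Q_{ij}|$. From $Q=\mathbf A+\mathbf{AD}Q$ and (A.7) we get $|\mathrm EQ_{ij}|\le|A_{ij}|+3\alpha^2\mathrm EQ_*$. Together with (A.5) and (A.6), this gives
$$
\|Q_{ij}\|_q\le|A_{ij}|+C_q\alpha\|Q_*\|_q\le|A_{ij}|+C_q\alpha p^{2/q}\max_{k,l}\|Q_{kl}\|_q .
$$
Taking $q>2/\varepsilon$, we obtain $\max\|Q_{ij}\|_q\le2\max|A_{ij}|$ for large $n$. Hence $h=\sum_iQ_{ii}^2$ satisfies $\mathrm Eh\le4p\max A_{ij}^2\to0$.

The same bound applies to $t\mathbf A$ for $0<t\le1$. Since $f=\int_0^1t^{-1}\sum_k\sigma_kQ_{kk}(t\mathbf A)\,dt$, inequality (A.7) gives $\mathrm Ef\to0$.

By (A.4) and (A.6), $\mathrm Ee^{2f}\le e^{2\mathrm Ef}\,\mathrm Ee^{Y}$ with $Y=25h$. Moreover,
$$
h-h^{(k)}\le2\kappa_k\sum_iQ_{ii}Q_{ik}^2 .
$$
The symmetric matrix $(Q_{ik}^2)$ has row sums, and hence norm, at most $4\alpha^2$. Thus $\sum_k(Y-Y^{(k)})_+^2\le C\alpha^4Y\le Y/2$. A second use of (A.4) gives $\mathrm Ee^Y\le e^{\mathrm EY}(\mathrm Ee^Y)^{1/2}$. Therefore $\mathrm Ee^Y\le e^{2\mathrm EY}\to1$, and $\chi^2\to0$. ∎

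### A.2. Proofs of Theorems 3.1 and 3.2

By weak compactness and Lemma 1, it suffices to treat sequences with $H_\Sigma\to H$ and to replace $\omega(H_\Sigma)$ by $\omega=\omega(H)$. We may take $\varepsilon$ small.

Exhaust the open set $\{\operatorname{Im}w>0,\ \psi_H<1\}$ by compact sets. This yields a compact subset $L$ with nonempty interior and a number $\gamma\in(0,1)$ such that, with probability at least $\omega-\varepsilon$, the path of $B$ reaches $L\cup\bar L$ before coming within distance $\gamma$ of $K$. Here $\bar L$ is the complex conjugate of $L$.

For unit vectors $u,v$, define $\nu_0$ by $u^\top f(\Sigma)v=\int f\,d\nu_0$. Its total variation is at most one. Rounding its atoms to $K^\circ$ changes (2.1) by at most $n^{-1}(\log n)^C$, and so does passing from $\mathcal Z_n^\circ$ to $\mathcal Z_n$. Lemma 2(1) and the definition of $\tilde\nu$ therefore give
$$
\sup_{z\in\mathcal Z_n}\left|\int\frac{d(\tilde\nu-\nu_0)(t)}{\varphi(z)t-z}\right|\prec n^{-1/2}.
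$$
Put $f(w)=\int(t-w)^{-1}d(\tilde\nu-\nu_0)(t)$. Taking $z=z_n(w)$ and using Lemma 2(2), we find $\sup_{L\cup\bar L}|f|\prec n^{-1/2}$. Also $|f|\le2/\gamma$ at distance at least $\gamma$ from $K$. By (A.1), outside an event of probability smaller than any power of $n$,
$$
|\tilde Q(u,v)-u^\top\Theta v|=|f(0)|\le(2/\gamma)\,n^{-(1/2-\varepsilon)(\omega-\varepsilon)} .
$$

Apply this bound conditionally on $\hat\delta$, with a union bound over the coordinates. Since $\hat\delta\sim\mathrm N_p(\delta,\Sigma/g^2)$, we have $\|\hat\delta-\delta\|\le C$ except with exponentially small probability, and
$$
\max_i|e_i^\top\Theta\hat\delta-\beta_i|\prec n^{-1/2},\qquad
|\hat\delta^\top\Theta\hat\delta-p/g^2-\Delta^2|\prec(1+\Delta)n^{-1/2}.
$$
As $\varepsilon$ is arbitrary, the first two bounds of Theorem 3.1 follow.

Averaging Lemma 2(1) over $u=v=e_i$ shows in the same way that the Cauchy transform of $\tilde H-H_\Sigma$ is $\prec n^{-1/2}$ on $L$. A measure on $K$ is determined by its Cauchy transform on $L$. By compactness, $\tilde H$ lies in any given neighborhood of $H$ with the required probability. Lemma 1 gives the third bound.

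For Theorem 3.2, apply Theorem 3.1 with $\varepsilon/4$. Note that $1+\|\hat\delta\|^2\asymp1+\Delta^2$ and $\Theta_{ii}\asymp1$. The ratio in (2.2) is at most $Cn^{1-\omega+\varepsilon/2}$ when $\beta_i=0$, and at least $C^{-1}n^{1-\omega+2\varepsilon}$ when the $i$th variable reaches the threshold. Here $\omega=\omega(H_\Sigma)$. The constant $d$ lies between $n^{1-\omega+3\varepsilon/4}$ and $n^{1-\omega+5\varepsilon/4}$, so it separates the two cases. ∎

### A.3. Proof of Theorem 3.3

Let $J=[x_-,x_+]=[1/t_+,1/t_-]$, and let $\Pi_0$ be the arcsine law on $J$. The laws $d\Pi=r\,d\Pi_0$, with $r$ a polynomial that is positive on $J$, are weakly dense. By Lemma 1 we may therefore assume that $H$ is the law of $1/x$ under such a $\Pi$. Then $\psi=\psi_H$ is infinite on $K$ and tends to infinity near $K$.

Write $\omega=\omega(H)$. By Proposition 4.1(1), whose proof uses only Lemma 1, we may take $\varepsilon$ so small that $\omega/2+4\varepsilon<1/2$. It suffices to prove the theorem with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

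**Step 1. The prior.** On $J$, the function $V(x)=\int\log|x-y|\,d\Pi(y)$ is a polynomial. Draw $\Theta$ from the density proportional to $\exp\{-p\operatorname{tr}V(\Theta)\}$ on the symmetric matrices with spectrum in $J$. Let $\hat\Pi$ be its spectral distribution. Fix a filled ellipse $\mathcal E$ with foci $x_\pm$, and write $\|f\|_{\mathcal E}=\sup_{\mathcal E}|f|$. We claim that, with probability at least $1-e^{-p}$,
$$
e_n:=\sup\Big\{\Big|\int f\,d(\hat\Pi-\Pi)\Big|:\ f\text{ analytic on }\mathcal E,\ \|f\|_{\mathcal E}\le1\Big\}\le C\sqrt{\frac{\log n}{n}}. \tag{A.8}
$$

We use the usual energy argument for a log-gas. Rescale $J$ to $[-1,1]$. Let $T_k$ be the Chebyshev polynomials, and put $m_k=\int T_k\,d\Pi$ and $\hat m_k=\int T_k\,d\hat\Pi$ for $k\ge1$. Only finitely many $m_k$ are nonzero. Since $\log2|x-y|=-2\sum_kT_k(x)T_k(y)/k$, the eigenvalue density is proportional to $e^W$, where
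$$
W=\sum_{i<j}\log2|x_i-x_j|+2p^2\sum_k m_k\hat m_k/k .
$$
For $q=1-1/p$, the inequality $|1-qe^{\mathrm i\theta}|^2\ge q|1-e^{\mathrm i\theta}|^2$ gives
$$
\log2|x-y|\le-\log q-2\sum_kq^kT_k(x)T_k(y)/k .
$$
Consequently
$$
W\le p^2\sum_km_k^2/k-p^2I_p+Cp\log p,\qquad I_p=\sum_kq^k(\hat m_k-m_k)^2/k .
$$
Jensen's inequality with respect to $\Pi^{\otimes p}$ gives $\log\int e^W\ge p^2\sum_km_k^2/k-Cp$. Hence $I_p\le C\log p/p$ with probability at least $1-e^{-p}$. The Chebyshev coefficients of the functions in (A.8) decay geometrically, so $e_n\le CI_p^{1/2}$. This proves the claim.

**Step 2. The perturbation.** By Lemma 1, choose $\gamma>0$ with $1+\gamma<c$ and
$$
\omega_1:=\omega(c/(1+\gamma),H)\le\omega+\varepsilon .
$$
With the convention $\psi(\infty)=0$, put
$$
\mathcal O=\{x:\psi(1/x)<1+\gamma\},\qquad\mathcal O_0=\{x:\psi(1/x)\le1+\gamma/2\}.
$$
The set $\mathcal O$ is bounded, open and at positive distance from $J$, and $\mathcal O_0$ is a compact subset of it. Fix a cycle $\Gamma$ in $\mathcal O\setminus\mathcal O_0$ with winding number one around $\mathcal O_0$ and zero outside $\mathcal O$.

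We construct a real polynomial $A=A_n$ such that, for a sufficiently thin fixed ellipse $\mathcal E$ and large $n$,
$$
\|A\|_{\mathcal E}\le n^{-2\varepsilon},\qquad
\max_\Gamma|F|\le n^{-1/2-2\varepsilon},\qquad
a_n:=\int xA\,d\Pi\ge n^{-\omega/2-4\varepsilon}, \tag{A.9}
$$
where $F(x)=\int yA(y)(x-y)^{-1}d\Pi(y)$.

On real continuous functions on $J$, define the seminorm
$$
\|f\|_*=\inf\Big\{\sup_J|f-U|+n^{-1/2}\sum_k|b_k|\Big\}.
$$
The infimum is over finite sums $U(y)=\operatorname{Re}\sum_kb_k/(\xi_k-y)$ with $\xi_k\in\Gamma$ and $b_k\in\mathbb C$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $J$, of total variation at most one, with
$$
\nu(J)=\|1\|_*,\qquad\Big|\int\frac{d\nu(y)}{\xi-y}\Big|\le n^{-1/2}\quad(\xi\in\Gamma).
$$

To bound $\|1\|_*$ from below, take any $U$, and let $\ell$ be the value in braces for $f=1$. Extend $U$ to a rational function with poles in $\Gamma\cup\bar\Gamma$. The function $1-U(1/w)$ equals one at $w=0$. Its modulus is at most $\ell$ on $K$, and at most $1+C\sqrt n\,\ell$ on $\{\psi\ge1+\gamma\}$. Stop $B$ when it reaches $K$ or $\{\psi\le1+\gamma\}$. Lemma 1 and (A.1) give
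$$
1\le\ell^{1-\omega_1}(1+C\sqrt n\,\ell)^{\omega_1}\le n^{-(1-\omega_1)/2}(1+C\sqrt n\,\ell).
$$
Since $\omega_1<1$, it follows that $\nu(J)\ge C^{-1}n^{-\omega_1/2}$.

Let $\pi_k$ be the orthonormal polynomials for $x\,d\Pi$. This measure is comparable to $\Pi_0$, so $\sup_J|\pi_k|\le C\sqrt{k+1}$. Put
$$
A_0=\sum_{k\le C_0\log n}\pi_k\int\pi_k\,d\nu .
$$
Then $\sup_J|A_0|\le C\log^2n$, and $xA_0\,d\Pi$ has the same moments as $\nu$ up to degree $C_0\log n$. For large $C_0$, polynomials of this degree approximate $(\xi-y)^{-1}$ on $J$ within $1/n$, uniformly in $\xi\in\Gamma$. The Cauchy transform of $xA_0\,d\Pi$ is thus at most $2n^{-1/2}$ on $\Gamma$. Bernstein's inequality gives $\|A_0\|_{\mathcal E}\le n^\varepsilon$ if $\mathcal E$ is thin enough. Therefore $A=n^{-3\varepsilon}A_0$ satisfies (A.9).

**Step 3. The sample eigenvalues.** Given $\Theta$, let $X$ have $n$ independent $\mathrm N_p(0,\Theta^{-1})$ rows. For the rest of this proof, $S=X^\top X/n$ and $c_n=p/n$. Put
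$$
z_c(w)=w-cw\int\frac t{t-w}\,dH(t).
$$
On $\mathbb R\setminus K$ we have $z_c'=1-\psi$. The equation $\psi=1$ has exactly two real roots, $w_-<0$ and $w_+>t_+$. Let $E_\pm=z_c(w_\pm)$. Both are positive.

We use two known results, conditionally on $\Theta$. Let $z_\Sigma$ denote the function above with $(c_n,H_\Sigma)$ in place of $(c,H)$.

- If $w$ is real, $w\notin K\cup\{0\}$ and $z_\Sigma'(w)>0$, then $z_\Sigma(w)$ is outside the support of the companion Marchenko–Pastur law for $(c_n,H_\Sigma)$ (Silverstein and Choi 1995).
- Suppose that $\|\Sigma\|$ is bounded and $H_\Sigma$ converges. If a compact interval of $(0,\infty)$ lies in an open interval outside these supports for all large $n$, then with probability tending to one it contains no eigenvalue of $S$ (Bai and Silverstein 1998).

The extreme eigenvalues of a white Wishart matrix confine the nonzero eigenvalues of $S$ to a fixed compact subset of $(0,\infty)$, with probability tending to one. By (A.8) and the two results, for every $\gamma_1>0$ the event
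$$
\mathcal G=\{\text{all eigenvalues of }S\text{ lie in }\Lambda\},\qquad\Lambda=\{0\}\cup[E_--\gamma_1,E_++\gamma_1],
$$
has probability tending to one.

Let $G(x)=\int(x-y)^{-1}d\Pi(y)$. For $\lambda\in\Lambda$ define
$$
Z(x)=\lambda x-1+c_nxG(x)=x\{\lambda-z_{c_n}(1/x)\}.
$$
For small $\gamma_1$ and $c_n$ near $c$, the function $Z$ has no zero outside $\mathcal O_0\cup J$. To see this, let $w=1/x$ satisfy $\psi(w)>1+\gamma/2$.

If $w$ is not real, then $\operatorname{Im}z_{c_n}(w)=\{1-(c_n/c)\psi(w)\}\operatorname{Im}w\ne0$.

If $w$ is real, it lies in $(w_1,t_-)$ or $(t_+,w_2)$, where $w_1\in(w_-,0)$ and $w_2\in(t_+,w_+)$ solve $\psi=1+\gamma/2$. The function $z_{c_n}$ decreases on both intervals. On the first it is below $E_--\gamma_1$ and vanishes only at $w=0$. On the second it is above $E_++\gamma_1$.

By compactness, $|Z|$ is therefore bounded below on $\Gamma$, uniformly in $\lambda\in\Lambda$ and large $n$.

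**Step 4. An integral equation.** Define
$$
\mathcal LP(x)=\Big(\lambda-\frac1x+2c_nV'(x)\Big)P(x)-c_n\int\frac{P(x)-P(y)}{x-y}\,d\Pi(y).
$$
For each $\lambda\in\Lambda$ we find a function $P$, analytic on $\mathcal E$ and real on $J$, such that
$$
P(x_\pm)=0,\qquad\|P\|_{\mathcal E}\le Cn^{-2\varepsilon},\qquad\sup_J|\mathcal LP-A|\le Cn^{-1/2-2\varepsilon}. \tag{A.10}
$$
The formula for $P$ is suggested by Carleman's method for singular integral equations, and we verify it directly.

Let $\rho(x)=\{(x-x_-)(x-x_+)\}^{1/2}$, analytic off $J$ with $\rho(x)\sim x$ at infinity. For $f$ analytic on $\mathcal E$,
$$
\int\frac{f(y)}{x-y}\,d\Pi(y)=\frac{f(x)r(x)}{\rho(x)}-\int\frac{(fr)(x)-(fr)(y)}{x-y}\,d\Pi_0(y), \tag{A.11}
$$
and the last term is analytic across $J$. In particular,
$$
G=V'+\frac r\rho,\qquad Z=Z_0+\frac{c_nxr}\rho,\qquad F=F_0+\frac{xAr}\rho .
$$
Here $Z_0=\lambda x-1+c_nxV'$, and $F_0$ is a real polynomial with $\|F_0\|_{\mathcal E}\le C\|A\|_{\mathcal E}$. Put
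$$
Z^-=Z_0-\frac{c_nxr}\rho,\qquad N=\rho^2ZZ^-=\rho^2Z_0^2-c_n^2x^2r^2,\qquad
P=\frac{x\rho^2(AZ_0-c_nF_0)}N .
$$
On $J$ we have $\rho^2\le0$, so $N\le-c_n^2x^2r^2<0$. Thus $|N|$ is uniformly bounded below on a thin ellipse. The first two assertions of (A.10) follow.

Direct multiplication gives
$$
\frac FZ=\frac{Pr}\rho+\frac{\rho^2F_0Z_0-c_nx^2r^2A}N,\qquad
\frac{Z^-P}x=A-\frac{c_nF}Z. \tag{A.12}
$$
Let $\Phi(x)=c_n\int P(y)(x-y)^{-1}d\Pi(y)$ and $\Psi=c_nF/Z-\Phi$. By (A.11) and the first identity in (A.12), $\Psi$ is analytic across $J$. By Step 3 it is analytic outside $\mathcal O_0$. It vanishes at infinity, because there $Z$ tends to $\infty$ or to $c_n-1>0$. The second identity gives
$$
\mathcal LP=Z^-P/x+\Phi=A-\Psi .
$$
Since $\Phi$ is analytic in $\mathcal O$, Cauchy's formula yields, for $x\in J$,
$$
\Psi(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{c_nF(\xi)}{Z(\xi)(x-\xi)}\,d\xi .
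$$
The last assertion of (A.10) now follows from (A.9).

**Step 5. Entries in the sample eigenbasis.** Choose an orthonormal eigenbasis $v_1,\dots,v_p$ of $S$ as a measurable function of $X$. We prove that
$$
\Pr\Big\{\max_{i,j}|v_i^\top A(\Theta)v_j|\le n^{-1/2-\varepsilon}\Big\}\to1. \tag{A.13}
$$

Condition on $X$ in the event $\mathcal G$. The posterior density of $\Theta$ is proportional to
$$
(\det\Theta)^{n/2}\exp\{-\tfrac n2\operatorname{tr}\Theta S-p\operatorname{tr}V(\Theta)\} \tag{A.14}
$$
on the convex set $x_-I\preceq\Theta\preceq x_+I$. Take the function $P$ of Step 4 for the eigenvalue $\lambda$ belonging to $v_i$. Consider the vector field on symmetric matrices
$$
M(\Theta)=P(\Theta)v_jv_i^\top+v_iv_j^\top P(\Theta).
$$
At almost every boundary point, the normal direction is $oo^\top$, where $o$ is an eigenvector with eigenvalue $x_-$ or $x_+$. Since $P(x_\pm)=0$, the field has no flux through the boundary.

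The derivative of the logarithm of (A.14) along $M$ is
$$
-n\,v_i^\top\{\lambda I-\Theta^{-1}+2c_nV'(\Theta)\}P(\Theta)v_j .
$$
On symmetric matrices, the linear map $Y\mapsto A_1YA_2+A_2^\top YA_1^\top$ has trace $\operatorname{tr}A_1\operatorname{tr}A_2+\operatorname{tr}A_1A_2^\top$. Applying this to resolvents, and then to $P$ by Cauchy's formula, we obtain
$$
\operatorname{div}M=v_i^\top P_1(\Theta)v_j,\qquad
P_1(x)=p\int\frac{P(x)-P(y)}{x-y}\,d\hat\Pi(y)+P'(x).
$$
Let $\hat{\mathcal L}$ be $\mathcal L$ with $\hat\Pi$ in place of $\Pi$ in the integral, and put $\zeta=v_i^\top(\hat{\mathcal L}P-P'/n)(\Theta)v_j$. For smooth $f$, the divergence theorem gives
$$
\mathrm E(\zeta f\mid X)=n^{-1}\mathrm E(\partial_Mf\mid X). \tag{A.15}
$$

Let $\xi=v_i^\top A(\Theta)v_j$. By (A.9), (A.10) and Cauchy's formula,
$$
|\xi-\zeta|\le Cn^{-2\varepsilon}(n^{-1/2}+e_n),\qquad|\partial_M\xi|\le Cn^{-4\varepsilon}.
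$$
Take $f=\xi^{q-1}$ in (A.15), with $q$ even, and integrate over $\mathcal G$. Write $y=\|\xi1_{\mathcal G}\|_q$. Hölder's inequality and (A.8) give
$$
y^q\le C_q\,n^{-1/2-2\varepsilon}\sqrt{\log n}\;y^{q-1}+C_q\,n^{-1-4\varepsilon}y^{q-2}.
$$
Hence $y\le C_qn^{-1/2-2\varepsilon}\sqrt{\log n}$. Markov's inequality with large $q$ and a union bound prove (A.13).

**Step 6. Two indistinguishable experiments.** Given $(\Theta,X)$, draw independent vectors $u_+$ and $u_-$. Under $\mathbb P_0$ both have law $\mathrm N_p(0,I/p)$. Under $\mathbb P_1$ their laws are $\mathrm N_p(0,\{I\pm A(\Theta)\}/p)$.

The posterior (A.14) is invariant under conjugation by $\mathbf D=\sum_i\sigma_iv_iv_i^\top$. We may therefore generate $\Theta$ as $\mathbf D\Theta_0\mathbf D$, where $\Theta_0$ is a posterior draw and the signs are independent and uniform. Apply Lemma 3 conditionally on $(X,\Theta_0)$, using (A.9) and (A.13). It follows that the laws of
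$$
(X,\ u_+,\ u_-,\ \text{eigenvalues of }\Theta) \tag{A.16}
$$
under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $\mathrm o(1)$.

Put $\bar x=\int x\,d\Pi$. By (A.8), under $\mathbb P_k$ with $k=0,1$,
$$
u_\pm^\top\Theta u_\pm=\bar x\pm ka_n+\mathrm O_p\big(\sqrt{\log n/n}\big), \tag{A.17}
$$
and the error term is $\mathrm o_p(a_n)$.

*Proof of part* (2). Take $\mu^{(2)}=0$ and $\mu^{(1)}=\Delta_n\bar x^{-1/2}u_+$, and add these means to the rows of $X$. The resulting sample is a function of (A.16). Its parameters belong to $\mathcal P_n$ with probability tending to one. By (A.17), $\Delta^2/\Delta_n^2=1+ka_n/\bar x+\mathrm o_p(a_n)$ under $\mathbb P_k$. The two-point testing bound now gives the assertion.

*Proof of part* (1). Carry out the construction in dimension $p-1$. Put $u=(u_++u_-)/\sqrt2$ and $v=(u_+-u_-)/\sqrt2$. Choose an orthogonal matrix $O$, depending only on $u$, with $Ou=\|u\|e_1$. Rotate the rows of $X$ by $O$, and append an independent coordinate of variance $t_+$. The new rows have precision matrix
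$$
\Theta^*=O\Theta O^\top\oplus x_- .
$$
Add the means $\mu^{(2)}=0$ and $\mu^{(1)}=\Delta_n\sqrt{t_+}\,\delta_0$, where $\delta_0=(Ov/\log n,\ 1)$. The sample is generated from (A.16) by the same rule in both experiments. Moreover, $\Delta/\Delta_n\to1$ in probability, and
$$
e_1^\top\Theta^*\delta_0=\frac{u^\top\Theta v}{\|u\|\log n}. \tag{A.18}
$$

Under $\mathbb P_1$, (A.17) shows that (A.18) equals $(1+\mathrm o_p(1))a_n/\log n$. The first variable then has contribution at least $(1+\Delta^2)n^{-\omega-9\varepsilon}$ with probability tending to one.

Under $\mathbb P_0$, the vectors $u$ and $v$ are independent of each other and of $\Theta$, so (A.18) is $\mathrm o_p(n^{-1/2})$. We make it exactly zero by a small rotation. Let $O_\theta$ rotate $e_1$ toward $e_p$ through the angle $\theta$, and put
$$
h(\theta)=e_1^\top O_\theta^\top\Theta^*O_\theta\,\delta_0 .
$$
Then $h'(0)=x_--\Theta^*_{11}\to x_--\bar x<0$ in probability, and $\sup|h''|=\mathrm O_p(1)$. With probability tending to one, $h$ therefore has a zero $\theta=\mathrm o_p(n^{-1/2})$.

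Replace $\Theta^*$ by $O_\theta^\top\Theta^*O_\theta$ and keep the means. Now $\beta_1=0$, and the eigenvalues are unchanged. The conditional Kullback–Leibler divergence between the old and new samples is at most $Cn\theta^2=\mathrm o_p(1)$.

We have obtained two priors, asymptotically supported on the null and the alternative within $\mathcal P_n$. The joint laws of the sample and the population eigenvalues under them are at total variation distance $\mathrm o(1)$. This proves part (1). ∎

### A.4. Proof of Proposition 4.1

(1) Since $\psi_H(0)=c$, Lemma 1 gives $\omega=1$ for $c\le1$. For $c>1$, the open set $\{\psi_H>1\}$ contains $[0,t_-]$. With positive probability, $B$ hits $K$ without leaving this set, so $\omega<1$. Since $\psi_H$ vanishes at infinity, $\omega>0$.

(2) The set $\{\psi_{H_+}>1\}$ is the disc $|w-t_+|<\sqrt c\,t_+$, which contains $K$. If $|w-t_+|\ge\sqrt c\,t_+$ and $t\in K$, then
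$$
|t-w|\ge t+(\sqrt c-1)t_+\ge\sqrt c\,t,
$$
and the last inequality is strict for $t<t_+$. For $H\ne H_+$, it follows that $\psi_H<1$ outside a strictly smaller concentric disc containing $K$. With positive probability, $B$ leaves the smaller disc before hitting $K$ and then hits $K$ before leaving the larger one. Hence $\omega(H)>\omega(H_+)$.

For the limit, rescale so that $t_+=1$, and let $t_-\to0$. The disc stays fixed, while $B$ almost surely hits $(0,1]$ at arbitrarily small times. Thus $\omega(H_+)\to0$.

(3) In the coordinate $\zeta=(w-t_-)/(\sqrt c\,t_-)$, the domain is the unit disc slit along $[0,1)$, and the starting point is $-c^{-1/2}$. The square root maps these to the upper half-disc and the point $\mathrm ic^{-1/4}$. The harmonic measure of the semicircle at a point $y$ is $(2/\pi)\arg\{(1+y)/(1-y)\}$, which gives the formula. ∎
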